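# A Direct Approach to the Master Theorem for Parallel Positively Homogeneous Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the master theorem of Tadipatri, Haeffele, Agterberg and Vidal, which bounds the generalization error at stationary points of parallel positively homogeneous networks. The original argument compares two convex relaxations, controls four empirical processes, and projects the data onto a convex set. Ours uses one Chernoff bound, one covering, and one convexity inequality. It also proves more: the statistical error alone bounds the generalization error on the whole hypothesis class, and unbounded data incur no truncation term. The theorem as printed omits four size conditions that its proof uses, and we show by example that it is false without any one of them. Our main estimate needs none of these conditions. Under them, it yields both published versions of the theorem.

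## 1 INTRODUCTION

Matrix factorizations, two-layer ReLU networks and multi-head attention layers all compute a sum of $R$ positively homogeneous sub-networks, each with $d$ parameters. Tadipatri et al. (2025a), henceforth THAV, treat these models together. Their master theorem bounds the generalization error at a stationary point by an *optimization error* plus a *statistical error*. With $N$ samples, the latter is of order $\sqrt{Rd/N}$ up to logarithms. The result appears as their Theorem 2 under a boundedness assumption, and as their Theorem 4 when that assumption holds only with high probability.

**Related work.** THAV build on the convex lower bounds of Haeffele and Vidal (2017, 2020), and their framework has since been used in system identification (Tadipatri et al., 2025b). Theirs is the only proof of the theorem that we know. It establishes uniform concentration of four quantities: the convex objective, a polar, an equilibrium term and a squared norm. Unbounded data are projected onto a convex set, a device they credit to Li and Wei (cf. Li and Wei, 2022). The resulting bias must then be estimated for each architecture.

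Covering the parameter set and taking a union bound is classical. See Shalev-Shwartz et al. (2009) for Lipschitz objectives and Bubeck and Sellke (2021) for Lipschitz networks on concentrated data. Lemma 9 of THAV already applies this method to the loss, with a projection bias, as one of their four estimates. We use none of their lemmas.

**Paper contributions.** Three observations shorten the proof.

- *Only the loss needs to concentrate.* The optimization error can be negative, so it cannot simply be added to an upper bound. However, the inequality of Haeffele and Vidal bounds it from below by a difference of two generalization gaps.
- *One scalar random variable dominates every loss in the class.* Its tail is read off from the coordinates of the data. This replaces the vector-valued concentration arguments and saves a factor of the output dimension.
- *No projection is needed.* In each cell of the covering we test the two networks of nearly largest and nearly smallest population risk, in the spirit of bracketing (van der Vaart and Wellner, 1996). Then only the empirical risk has to vary little across a cell.

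We also correct the statement. Read literally, with a universal constant, it is false. The conditions we add are those used in the original proof, and each comes with a counterexample.

**Outline.** §2 sets up the problem, §3 treats the optimization error, and §4 states the main results. §5 illustrates them on ReLU networks. Appendices A and B contain the entire proof of the master theorem. Appendix C proves the application, and Appendix D gives the counterexamples.

**Notation.** Unmarked norms are Euclidean. For a probability measure $q$, we write $\langle f,f'\rangle_q=\mathbb E_q\langle f,f'\rangle$ and $\|f\|_q^2=\langle f,f\rangle_q$. The sub-exponential norm is $\|U\|_{\psi_1}=\inf\{K>0:\mathbb E e^{|U|/K}\le2\}$. The constant $C$ and the constants hidden in $\lesssim$ are absolute.

## 2 PROBLEM FORMULATION

Let $(X,\epsilon)$ have law $\mu$, with $X\in\mathcal X\subseteq\mathbb R^{n_X}$, and let $Y=g(X,\epsilon)\in\mathbb R^{n_Y}$. Let $\mu_N$ be the empirical law of $N$ independent copies. A parameter $W\in\mathcal W\subseteq\mathbb R^d$ determines a sub-network $\phi(W):\mathbb R^{n_X}\to\mathbb R^{n_Y}$ and a penalty $\theta(W)$. For $\mathbf W=(W_1,\dots,W_r)$, put
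$$\Phi_{\mathbf W}=\sum_j\phi(W_j),\qquad \Theta(\mathbf W)=\sum_j\theta(W_j).$$
The induced regularizer $\Omega(f)$ is the infimum of $\Theta(\mathbf W)$ over all $\mathbf W$, of any width, with $\Phi_{\mathbf W}=f$ on $\mathcal X$.

Fix a loss $\ell$ and $\lambda>0$. For $q\in\{\mu,\mu_N\}$, write $\mathcal L_q(f)=\mathbb E_q\,\ell(Y,f(X))$. The non-convex objective and its convex relaxation are
$$\mathsf{NC}_q(\mathbf W)=\mathcal L_q(\Phi_{\mathbf W})+\lambda\Theta(\mathbf W),\qquad \mathsf C_q(f)=\mathcal L_q(f)+\lambda\Omega(f).$$
Let $f^*$ be a minimizer of $\mathsf C_\mu$, and set $\Delta(f)=\mathcal L_\mu(f)-\mathcal L_{\mu_N}(f)$. The penalties cancel in the generalization error:
$$\mathsf{NC}_\mu(\mathbf W)-\mathsf{NC}_{\mu_N}(\mathbf W)=\Delta(\Phi_{\mathbf W}).\tag{1}$$

## 3 A CONVEX BOUND FOR THE OPTIMIZATION ERROR

We number the assumptions as in the main text of THAV.

**Assumption 1 (Regularization).** $\theta\ge0$ and $\theta(0)=0$.

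**Assumption 2 (Homogeneity).** The parameters split as $W=(\mathbf k,\mathbf h)$. For some $p>0$ and all $\beta\ge0$, replacing $\mathbf k$ by $\beta\mathbf k$ multiplies both $\phi(W)$ and $\theta(W)$ by $\beta^p$. For each input $x$, the set $\{\phi(W)(x):\theta(W)\le1\}$ is bounded.

**Assumption 3 (Loss).** The loss is twice continuously differentiable. With derivatives taken in the second argument, $\alpha I\preceq\nabla^2\ell\preceq LI$ for some $\alpha\ge0$ and $L>0$, and
$$\|\nabla\ell(y,\hat y)-\nabla\ell(y',\hat y')\|\le L\big(\|y-y'\|+\|\hat y-\hat y'\|\big).$$
The value $\ell_0=\ell(y,y)$ does not depend on $y$.

Scaling every $\mathbf k_j$ by $\beta$ turns the empirical objective into $\mathcal L_{\mu_N}(\beta^p\Phi_{\mathbf W})+\lambda\beta^p\Theta(\mathbf W)$. At a stationary point, the derivative at $\beta=1$ vanishes. That is,
$$\langle\zeta,\Phi_{\mathbf W}\rangle_{\mu_N}=\Theta(\mathbf W),\qquad\text{where }\zeta=-\tfrac1\lambda\nabla\ell(Y,\Phi_{\mathbf W}(X)).\tag{2}$$
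We use nothing else about stationarity. Define the polar and the optimization error by
$$\Omega^\circ_{\mu_N}(\zeta)=\sup_{\theta(W)\le1}\langle\zeta,\phi(W)\rangle_{\mu_N},$$
$$\mathsf{Opt}(\mathbf W)=\lambda\Omega(f^*)\big[\Omega^\circ_{\mu_N}(\zeta)-1\big]-\frac\alpha2\|f^*-\Phi_{\mathbf W}\|_{\mu_N}^2 .$$

**Proposition 1 (Lower Bound on the Optimization Error).** *Under Assumptions 1–3, let $\mathbf W$ be a stationary point of $\mathsf{NC}_{\mu_N}$. If $\Phi_{\mathbf W}$ and $f^*$ have finite population risk, then*
$$\mathsf{Opt}(\mathbf W)\ge\Delta(f^*)-\Delta(\Phi_{\mathbf W}).$$

The proof is in Appendix A. By (1) and Proposition 1, it remains only to bound $\Delta$.

## 4 STATISTICAL BOUNDS

**Assumption 4 (Lipschitz Sub-networks).** $\phi(W)$ is $L_\phi$-Lipschitz whenever $\theta(W)\le1$. The intersection $\mathcal F_\theta$ of $\{\theta\le1\}$ with a given compact set lies in the ball of radius $r_\theta$.

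THAV define $L_\phi$ through $\mathcal F_\theta$. They then let that set stand for all of $\{\theta\le1\}$ (their Lemma 11) and take $f^*$ to be $\gamma$-Lipschitz (their Lemma 8). We follow this reading, and need it only for the Lipschitz bound on $f^*$.

**Assumption 5 (Data).** Every $1$-Lipschitz real function $h$ satisfies
$$P\big(|h(X)-\mathbb Eh(X)|\ge t\big)\le c\,e^{-n_Xt^2/(2\sigma_X^2)}\qquad(t\ge0).$$
The noise is $\epsilon\sim\mathcal N(0,(\sigma_{Y|X}^2/n_E)I_{n_E})$, and $\|g(x,e)-g(x',e')\|\le G(\|x-x'\|+\|e-e'\|)$.

As in the original proof, $c$ is treated as an absolute constant. We apply the tail bound only to coordinate functions.

**Assumption 6 (Hypothesis Class).** $\mathcal F_{\mathcal W}\subseteq\mathcal W^R$ is a fixed bounded set, and $\Phi_{\mathbf W}$ is $\gamma$-Lipschitz for each $\mathbf W\in\mathcal F_{\mathcal W}$. Almost surely, the stationary points of $\mathsf{NC}_{\mu_N}$ lie in $\mathcal F_{\mathcal W}$, narrower networks being padded with zeros.

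**Assumption 7 (Boundedness on a Likely Set).** With probability at least $1-\delta_{\mathcal C}$, all $N$ samples lie in a fixed set $\mathcal C$. For $(x,e)\in\mathcal C$ and $\mathbf W,\mathbf W'\in\mathcal F_{\mathcal W}$,
$$\|\Phi_{\mathbf W}(x)\|\le B_\Phi,\qquad\|\nabla\ell(g(x,e),\Phi_{\mathbf W}(x))\|\le B_\ell,$$
$$\|\Phi_{\mathbf W}(x)-\Phi_{\mathbf W'}(x)\|\le\tilde L_\Phi\max_j\|W_j-W_j'\|,$$
and $W\mapsto\phi(W)(x)$ is $\tilde L_\phi$-Lipschitz on $\mathcal F_\theta$.

The case $\delta_{\mathcal C}=0$ covers Assumption 7 of THAV. The general case is their Assumption 7′, except that $\mathcal C$ need not be convex. Their two constants, multiplied out, are
$$\epsilon_1=\max\Big\{16\gamma^2\sigma_X^2,\ 4L\big[(\gamma^2+G^2)\sigma_X^2+G^2\sigma_{Y|X}^2\big]\Big\},$$
$$\epsilon_2=\max\Big\{4\tilde L_\Phi B_\Phi,\ 8\tilde L_\Phi(LB_\Phi+B_\ell),\ 32\Omega(f^*)B_\ell\tilde L_\phi,\ 32L\Omega(f^*)\tilde L_\Phi B_\Phi\Big\}.$$

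Fix one more $\gamma$-Lipschitz function $f_0$ on $\mathcal X$, which will later be $f^*$. Let $\mathcal F=\{\Phi_{\mathbf W}:\mathbf W\in\mathcal F_{\mathcal W}\}\cup\{f_0\}$. With $\bar y=\mathbb EY$, define the *radius* and the *offset*
$$\rho=\sup_{\mathbf W\in\mathcal F_{\mathcal W}}\max_j\|W_j\|,\qquad b=\max\Big\{\frac{\|\nabla\ell(\bar y,\bar y)\|}{L},\ \sup_{f\in\mathcal F}\|\mathbb Ef(X)-\bar y\|\Big\}.$$
The offset is finite, because $\|\mathbb E\Phi_{\mathbf W}(X)\|\le B_\Phi+\gamma\mathbb E\|X-x\|$ for any $(x,e)\in\mathcal C$.

**Theorem 1 (Uniform Bound).** *Suppose Assumptions 3 and 5–7 hold. For $\eta>0$ and $\delta\in(0,1]$, let*
$$D=Rd\log\Big(1+\frac{4\rho B_\ell\tilde L_\Phi}{\eta}\Big)+\log\frac6\delta .$$
*With probability at least $1-\delta-\delta_{\mathcal C}$,*
$$\sup_{f\in\mathcal F}|\Delta(f)|\le2\eta+C(\epsilon_1+Lb^2)\max\Big\{\sqrt{\frac DN},\frac DN\Big\}.$$
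*The clause of Assumption 6 about stationary points is not needed.*

The rate in THAV mentions neither $\rho$ nor $b$. It is $\epsilon_1S$, where
$$A=\frac{\gamma\epsilon_2r_\theta}{L_\phi},\qquad S=\sqrt{\frac{Rd\log A\log N+\log(1/\delta)}{N}} .$$
We take $A,N\ge2$, so that the logarithms are bounded away from zero. The original proof reaches this rate by using the conditions in Table 1. They are absent from the printed statement, which becomes false if any one is dropped.

**Table 1.** Conditions implicit in the master theorem.

| Condition | Where THAV use it | Counterexample without it |
|---|---|---|
| (C1) $Lb^2\lesssim n_Y\epsilon_1$ | Their Lemma 9 takes $\nabla\ell(y,y)=0$ and treats $f-g$ as centered, which is the case $b=0$. | Example 1 |
| (C2) $S\lesssim1$ | Their §B.2 allows only deviations up to $\epsilon_0\le\epsilon_1$. | Example 2 |
| (C3) $\rho\lesssim\gamma r_\theta/L_\phi$ | Their Lemma 2 places each $W_j$ in $(\gamma/L_\phi)\mathcal F_\theta$. | Example 3 |
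| (C4) $\log\frac1{n_Y\epsilon_1}\lesssim\log A\log N$ | The last step of their §B.2 absorbs the covering scale into $\log A\log N$. | Example 4 |

**Theorem 2 (Master Theorem).** *Suppose Assumptions 1–7 hold and $\gamma\ge\Omega(f^*)L_\phi$. Let $\delta\in(0,1]$, and assume (C1)–(C4) with $f_0=f^*$. With probability at least $1-\delta-\delta_{\mathcal C}$, every $\mathbf W\in\mathcal F_{\mathcal W}$ satisfies*
$$\frac1{n_Y}\big|\mathsf{NC}_\mu(\mathbf W)-\mathsf{NC}_{\mu_N}(\mathbf W)\big|\le C\epsilon_1S,\tag{3}$$
*and every stationary point of $\mathsf{NC}_{\mu_N}$ satisfies*
$$\frac1{n_Y}\big|\mathsf{NC}_\mu(\mathbf W)-\mathsf{NC}_{\mu_N}(\mathbf W)\big|\le\frac{\mathsf{Opt}(\mathbf W)}{n_Y}+3C\epsilon_1S.\tag{4}$$

**Remarks:**

- With $\alpha=0$ and $\delta_{\mathcal C}=0$, inequality (4) is Theorem 2 of THAV. The constant in their $\lesssim$ multiplies the statistical error, as it does in the tail bound that ends their proof. When $\mathsf{Opt}\ge0$, the placement is immaterial by (3).
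- In general, (4) implies their Theorem 4. That theorem has an additional factor $1+\alpha$ on the statistical error and an additional nonnegative projection bias $B(\mathcal C)/n_Y$.
- If $Lb^2\lesssim\epsilon_1$, Theorem 1 bounds the generalization error at scale $\epsilon_1$ rather than $n_Y\epsilon_1$.

## 5 APPLICATIONS

Applying Theorem 1 to Gaussian data requires no integrals over projections. We illustrate this for two-layer ReLU networks, where THAV use three projection lemmas.

**Corollary 1 (Two-Layer ReLU Networks).** *Let $X\sim\mathcal N(0,I_n/n)$ and $Y=f_0(X)+E$, where $E\sim\mathcal N(0,\sigma^2I_m/m)$ and $f_0$ is $\gamma$-Lipschitz with $f_0(0)=0$. Use the loss $\frac12\|y-\hat y\|^2$. Put $\kappa=\gamma^2+\sigma^2$, and suppose that*
$$D'=R(m+n)\log\Big(2+R\rho^2\sqrt{N/\kappa}\,\log\frac{8N}\delta\Big)+\log\frac1\delta\le N.$$
*With probability at least $1-\delta$, every $\gamma$-Lipschitz network $f(x)=\sum_{j=1}^R\mathbf u_j[\mathbf v_j^\top x]_+$ with $\max_j\|(\mathbf u_j,\mathbf v_j)\|\le\rho$ satisfies $|\Delta(f)|\lesssim\kappa\sqrt{D'/N}$.*

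**Remarks:** The sample complexity is $R(m+n)$ up to logarithms, as in THAV. The bound holds whether or not $f$ is stationary, and its left side is not divided by $m$.

## 6 CONCLUSIONS

The master theorem follows from uniform convergence of the loss alone. Its nearly linear dependence on the width comes from counting parameters. Homogeneity and the convex relaxation are needed only to show that the optimization error cannot be very negative.

# Supplementary Materials

## A CONVEX BOUNDS

### A.1 Rescaling

If $\omega>\theta(W)$, then Assumption 2 with $\beta=\omega^{-1/p}$ gives $\phi(W)=\omega\phi(W')$ with $\theta(W')\le1$. Letting $\omega\downarrow\theta(W)$, we obtain
$$\langle\zeta,\phi(W)\rangle_{\mu_N}\le\theta(W)\,\Omega^\circ_{\mu_N}(\zeta),\qquad\|\phi(W)\|_{\rm Lip}\le\theta(W)L_\phi .$$
The polar is finite by Assumption 2, and only the second inequality uses Assumption 4. Now sum over the sub-networks in a representation of $f^*$, and let its penalty tend to $\Omega(f^*)$. With Lipschitz constants taken on $\mathcal X$, this gives
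$$\langle\zeta,f^*\rangle_{\mu_N}\le\Omega(f^*)\,\Omega^\circ_{\mu_N}(\zeta),\qquad\|f^*\|_{\rm Lip}\le\Omega(f^*)L_\phi.\tag{5}$$

### A.2 Proof of Proposition 1

The first step is that of Haeffele and Vidal (2020). Write $f=\Phi_{\mathbf W}$. By Assumption 3, and then by (2) and (5),
$$\begin{aligned}\mathcal L_{\mu_N}(f^*)-\frac\alpha2\|f^*-f\|_{\mu_N}^2&\ge\mathcal L_{\mu_N}(f)+\lambda\langle\zeta,f-f^*\rangle_{\mu_N}\\&\ge\mathsf{NC}_{\mu_N}(\mathbf W)-\lambda\Omega(f^*)\,\Omega^\circ_{\mu_N}(\zeta).\end{aligned}$$
Rearranging,
$$\mathsf{Opt}(\mathbf W)\ge\mathsf{NC}_{\mu_N}(\mathbf W)-\mathsf C_{\mu_N}(f^*)=\big[\mathsf{NC}_\mu(\mathbf W)-\mathsf C_\mu(f^*)\big]+\Delta(f^*)-\Delta(f).$$
The bracket is nonnegative, because $\mathsf{NC}_\mu(\mathbf W)\ge\mathsf C_\mu(f)\ge\mathsf C_\mu(f^*)$. ∎

## B STATISTICAL BOUNDS

### B.1 Concentration for One Predictor

**Lemma 1 (One Predictor).** *There is $K\lesssim\epsilon_1+Lb^2$ such that each $f\in\mathcal F$ satisfies $|\mathcal L_\mu(f)-\ell_0|\le K$ and, for all $D>0$,*
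$$P\big(|\Delta(f)|>t_D\big)\le2e^{-D},\qquad\text{where }t_D=2K\max\{\sqrt{D/N},\,D/N\}.$$

*Proof.* **An envelope.** Let $\xi=(\gamma+G)\|X-\mathbb EX\|+G\|\epsilon\|$. With primes denoting an independent copy,
$$\|f(X)-f(X')\|+\|Y-Y'\|\le\xi+\xi'.$$
Averaging over the copy and using the definition of $b$ gives
$$\|f(X)-\bar y\|+\|Y-\bar y\|\le V:=b+\xi+\mathbb E\xi .$$
So the segment from $Y$ to $f(X)$ has length at most $V$ and stays within $V$ of $\bar y$. Along it, Assumption 3 gives $\|\nabla\ell(Y,\cdot)\|\le Lb+2LV\le3LV$. Since $\ell(Y,Y)=\ell_0$,
$$|\ell(Y,f(X))-\ell_0|\le3LV^2.$$

**Its size.** Integrating a tail bound $P(|U|\ge t)\le ce^{-t^2/(2v)}$ gives $\|U^2\|_{\psi_1}\le2(c+1)v$. Apply this to each coordinate and use the triangle inequality:
$$\big\|\,\|X-\mathbb EX\|^2\big\|_{\psi_1}\le2(c+1)\sigma_X^2,\qquad\big\|\,\|\epsilon\|^2\big\|_{\psi_1}\le6\sigma_{Y|X}^2.\tag{6}$$
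Hence $L\|\xi^2\|_{\psi_1}\lesssim\epsilon_1$. Also $V^2\le3(b^2+\xi^2+\mathbb E\xi^2)$ and $\mathbb E\xi^2\le\|\xi^2\|_{\psi_1}$. Therefore $K:=\|3LV^2\|_{\psi_1}\lesssim\epsilon_1+Lb^2$.

**The Chernoff bound.** We finish as in the usual proof of Bernstein's inequality. The variable $H=(\ell(Y,f(X))-\ell_0)/K$ has $\mathbb Ee^{|H|}\le2$, so $\mathbb E|H|\le1$. This is the first claim. For $|s|\le1$, the power series gives $e^{sH}\le1+sH+s^2(e^{|H|}-1)$, and thus $\mathbb Ee^{s(H-\mathbb EH)}\le e^{s^2}$. By independence and Markov's inequality,
$$P\big(|\Delta(f)|>t_D\big)\le2\exp\big(Ns^2-Nst_D/K\big)\qquad(0<s\le1).$$
Take $s=\min\{1,\sqrt{D/N}\}$. ∎

### B.2 Proof of Theorem 1

A ball of radius $\rho$ in $\mathbb R^d$ can be covered by at most $(1+2\rho/\nu)^d$ balls of radius $\nu$ (Vershynin, 2018, Corollary 4.2.13). Take $\nu=\eta/(2B_\ell\tilde L_\Phi)$, and intersect $\mathcal F_{\mathcal W}$ with the $R$-fold products of these balls. This covers $\mathcal F_{\mathcal W}$ by $M$ nonempty cells, where $6Me^{-D}\le\delta$.

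The population risk is bounded on $\mathcal F$ by Lemma 1. In each cell, choose $\mathbf W^+$ with population risk within $\eta$ of the supremum over the cell, and $\mathbf W^-$ with population risk within $\eta$ of the infimum. These choices do not depend on the sample.

Apply Lemma 1 to these $2M$ networks and to $f_0$. The total failure probability is at most $2(2M+1)e^{-D}\le\delta$. So with probability at least $1-\delta-\delta_{\mathcal C}$, all of them have $|\Delta|\le t_D$ and the sample lies in $\mathcal C$.

On this event, let $\mathbf W,\mathbf W'$ share a cell. Convexity of the loss and Assumption 7 give
$$\mathcal L_{\mu_N}(\Phi_{\mathbf W})-\mathcal L_{\mu_N}(\Phi_{\mathbf W'})\le\big\langle\nabla\ell(Y,\Phi_{\mathbf W}),\,\Phi_{\mathbf W}-\Phi_{\mathbf W'}\big\rangle_{\mu_N}\le2\nu B_\ell\tilde L_\Phi=\eta .$$
Thus the empirical risk varies by at most $\eta$ on each cell. By the choice of $\mathbf W^\pm$, every $\mathbf W$ in the cell satisfies
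$$\Delta(\Phi_{\mathbf W^-})-2\eta\le\Delta(\Phi_{\mathbf W})\le\Delta(\Phi_{\mathbf W^+})+2\eta .$$
Hence $\sup_{\mathcal F}|\Delta|\le t_D+2\eta$. ∎

### B.3 Proof of Theorem 2

By (5), $f^*$ is $\gamma$-Lipschitz. Apply Theorem 1 with $f_0=f^*$ and $\eta=n_Y\epsilon_1/\sqrt N$, noting that $\eta\lesssim n_Y\epsilon_1S$.

Since $8B_\ell\tilde L_\Phi\le\epsilon_2$, condition (C3) gives
$$\frac{4\rho B_\ell\tilde L_\Phi}{\eta}\lesssim\frac{A\sqrt N}{n_Y\epsilon_1}.$$
By (C4) and $A,N\ge2$, it follows that $D\lesssim NS^2$. By (C2), $\max\{\sqrt{D/N},D/N\}\lesssim S$. By (C1), we conclude that
$$\sup_{f\in\mathcal F}|\Delta(f)|\le Cn_Y\epsilon_1S .$$
With (1), this is (3). At a stationary point, Proposition 1 now gives $0\le\mathsf{Opt}(\mathbf W)/n_Y+2C\epsilon_1S$. Adding this to (3) gives (4). ∎

## C APPLICATIONS

*Proof of Corollary 1.* Write $E=\gamma\epsilon$. Then $G=\gamma$, $\sigma_{Y|X}=\sigma/\gamma$ and $L=\sigma_X=1$, so $\epsilon_1\lesssim\kappa$. All the predictors vanish at $0$, so $b\le2\gamma\,\mathbb E\|X\|\le2\gamma$.

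Let $a^2=6\log(8N/\delta)$ and $\mathcal C=\{\|X\|\le a,\ \|E\|\le\sigma a\}$. By (6) with $c=2$ and Markov's inequality, we may take $\delta_{\mathcal C}=\delta/2$. On $\mathcal C$ we may take $B_\ell=(2\gamma+\sigma)a$ and $\tilde L_\Phi=2R\rho a$. Apply Theorem 1 with $d=m+n$, $\eta=\kappa/\sqrt N$ and $\delta/2$ in place of $\delta$. Then $D\lesssim D'\le N$, and the claim follows. ∎

## D NECESSITY OF THE CONDITIONS

This appendix is not used in the proofs above. Each example satisfies the printed hypotheses of Theorem 2 of THAV and three of (C1)–(C4). In each, with probability greater than $\delta$, a stationary point has generalization error exceeding $\epsilon_1S$ by an arbitrarily large factor.

Throughout, $\ell=\frac12(y-\hat y)^2$ and $g$ ignores the noise. We take $c=2$, $\alpha=\delta_{\mathcal C}=0$ and
$$n_Y=R=L=\gamma=L_\phi=\sigma_{Y|X}=1 .$$
We will always have $f^*=0$, so $\mathsf{Opt}=0$ and $\gamma\ge\Omega(f^*)L_\phi$. Except in Example 2, $\delta=1/2$.

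The first two examples use $\phi(w)(x)=wx$, $\theta(w)=|w|$ and $\mathcal F_\theta=\mathcal F_{\mathcal W}=[-1,1]$, so that $\rho=r_\theta=1$. Both objectives are then convex in $w$. If $|XY|<\lambda$ always, the only stationary point is $w=0$, and $f^*=0$.

**Example 1 (Offset).** Let $N$ be odd, $X$ uniform on $\{\pm1\}$, $Y=N+X$ and $\lambda=N+2$. We may take $\sigma_X=G=B_\Phi=\tilde L_\Phi=\tilde L_\phi=1$ and $B_\ell=N+2$. Then $\epsilon_1=16$ and $A=8(N+3)$, so $\epsilon_1S\lesssim(\log N)/\sqrt N$. Yet $|\Delta(0)|=|\sum_iX_i|\ge1$ for every sample.

**Example 2 (Sample Size).** Let $X$ be a standard Gaussian clipped to $[-m,m]$, with $m\ge2$. Gaussian concentration gives Assumption 5 with $\sigma_X=1$. Let $Y=X$, $\lambda=2m^2$ and $N=2$. We may take $B_\Phi=\tilde L_\Phi=\tilde L_\phi=m$ and $B_\ell=2m$. Then $b=0$, $\epsilon_1=16$ and $A=24m^2$.

With probability $q\ge e^{-Cm^2}$, both inputs have modulus $m$, and then $|\Delta(0)|\ge(m^2-1)/2$. For $\delta=q/2$, however, $\epsilon_1S\lesssim m$. Let $m\to\infty$.

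**Example 3 (Radius).** Let $k$ be even and $X$ uniform on the grid $\{1/k,2/k,\dots,1\}^5$. Hoeffding's inequality gives Assumption 5 with $\sigma_X=3$. Put
$$a=\frac1{2k},\qquad Y\equiv a,\qquad\lambda=\frac{a^2}4,\qquad N=\frac{k^5}2 .$$
List as $\chi_0,\dots,\chi_T$ the functions equal to $a$ on half of the grid and to $-a$ on the other half. Each has Lipschitz constant $1$, and extends to $\mathbb R^5$ with the same constant by $x\mapsto\min_z(\chi_i(z)+\|x-z\|)$, where $z$ ranges over the grid. Interpolate linearly in the index to define $\chi_s$ for $s\in[0,T]$.

On $\mathcal W=\mathbb R\times[0,T]$, let $\phi(v,s)=v\chi_s$ and $\theta(v,s)=|v|$. Take $\mathcal F_\theta=[-1,1]\times[0,1]$ and $\mathcal F_{\mathcal W}=[-1,1]\times[0,T]$. By (2), a stationary point with output $f$ satisfies $\lambda|v|=\langle a-f,f\rangle_{\mu_N}\le a^2/4$, so it lies in $\mathcal F_{\mathcal W}$. We may take $G=0$, $r_\theta=\sqrt2$ and $B_\Phi=B_\ell=\tilde L_\Phi=\tilde L_\phi=1$.

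Every network has mean zero, so its population risk is $a^2/2+\|f\|_\mu^2/2$. Hence $f^*=0$ and $\mathsf{NC}_\mu\ge a^2/2$. It follows that $b=a$, $\epsilon_1=144$ and $A=16\sqrt2$, and so $\epsilon_1S\lesssim\sqrt{(\log N)/N}$.

The sample occupies at most half of the grid, so some $\chi_i$ equals $a$ on all of it. A global minimizer of $\mathsf{NC}_{\mu_N}$ exists by continuity and coercivity, and its value is at most $\mathsf{NC}_{\mu_N}(1,i)=a^2/4$. Its generalization error is therefore at least $a^2/4\gtrsim N^{-2/5}$ for every sample. Let $k\to\infty$.

**Example 4 (Scale).** In Example 3, divide $X$, $Y$ and $\sigma_X$ by $T$, and divide $\lambda$ by $T^2$. Replace $\chi_s(x)$ by $\chi_{Ts}(Tx)/T$, with $s$ now ranging over $[0,1]$. The bounds $B_\Phi=B_\ell=\tilde L_\Phi=\tilde L_\phi=1$ remain valid, and $A$ and $S$ are unchanged. Now $\rho=r_\theta$, so (C3) holds. The generalization error, $\epsilon_1$ and $b^2$ are all divided by $T^2$. Thus (C1) and (C2) still hold, and the bound fails by the same factor as in Example 3.
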